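# Masked Pretraining Needs a Summable Spectrum: A Sharp Limit for Mask-Graph Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pretraining (MPT) is often explained through the graph that links visible views to masked ones. Zhang et al. (2026) attribute good features to a small label error $\alpha$ and a small sum of squared residual eigenvalues of this graph. We determine when such information guarantees that masked predictions retain the label. Among regular decay rates for the eigenvalues, the threshold is exactly summability. A bound of order $1/(i\log i)$ guarantees nothing: $\alpha$ and the squared residual sum can be arbitrarily small, and spectral contrastive learning almost perfect, while the optimal masked predictions are independent of the label. A uniformity regularizer does not restore a guarantee. Conversely, every summable bound forces the downstream error of the optimal token predictor to vanish polynomially in $\alpha$, with no generative model, conditional independence or rank condition. We also show that the worst-case error has order $\min\{1,(I+\xi)/\log(1/\alpha)\}$ at each mask ratio. Here $I\ge2$ bounds the mutual information between the views and $\xi$ bounds the excess pretraining loss.

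## 1 Introduction

Contrastive learning and masked pretraining are two standard ways to learn representations without labels. The first has a well-developed spectral theory. The spectral contrastive loss extracts the leading eigenfunctions of an augmentation graph, and these classify well when the graph respects the labels and has few other clusters (HaoChen et al., 2021).

Zhang et al. (2022, 2026) bring this viewpoint to MPT by joining two visible views when they share a masked target. In Section 6.1 of the 2026 paper, they bound the downstream error using the label error $\alpha$ and a uniformity-enhanced loss (U-MPT). They then bound that loss from below using the residual sum $\sum_{i>k}\lambda_i^2$, where $k$ is the feature dimension. They use $\alpha$ and this sum to select mask ratios and to explain masking strategies. Since the second inequality is a lower bound, the two do not combine into a guarantee in terms of the graph alone.

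In this paper, we ask how far the framework can be improved in that direction. The difficulty is that the graph describes the joint law of all masked tokens, whereas MPT predicts each token separately. We prove that no guarantee follows from $\alpha$ and $\sum_{i>k}\lambda_i^q$ for any $q>1$ and $k\ge2$, and that one does follow for $q=1$. The paper proceeds as follows:

- In Sections 2 and 3, we review earlier work and fix the setting.
- In Section 4, we construct nearly ideal graphs on which masked prediction loses the label completely.
- In Section 5, we prove a guarantee in terms of the trace, which yields the summability threshold.
- In Section 6, we give a matching lower bound in terms of mutual information. We also show that the dependence on $\alpha$ cannot be linear, even for graphs of rank three.

Complete proofs are in Appendix A.

## 2 Related Work

*Guarantees for Predictive Pretraining.* Tosh et al. (2021) show that the joint posterior of one view given the other retains every label that both views reveal. Token-wise prediction supplies only the marginals of this posterior. Lee et al. (2021) treat reconstruction under approximate conditional independence and a rank condition tying the targets to the label. Wei et al. (2021) assume a hidden Markov model, and Wang (2026) assumes compatibility between the token evidence and the label. Our guarantee derives the link between tokens and labels from the randomness of the mask. Trace-type quantities also appear in Zhai et al. (2023), who study encoders that approximate the leading eigenspace.

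*Limitations of Pretraining Objectives.* Saunshi et al. (2022) show that the contrastive loss cannot certify features when augmentations barely overlap. In our examples the graph is well connected within each class and spectral contrastive learning succeeds. Liu et al. (2022) and Cai and Shi (2026) show that masked prediction can fail to identify model parameters or mixture weights. We study the label of an individual sample.

*Techniques.* Hiding a bit in parities is a standard device. Our use of it depends on controlling the entire spectrum. Lemma 8 is related to the decompositions into near-product measures of Austin (2020) and Eldan (2020), and to the product test of Harrow and Montanaro (2013). It uses the concavity of subset entropies (Han, 1978). Lemma 9 is a form of reverse hypercontractivity (Mossel et al., 2013) for two different product measures, which we prove by adapting the coupling of Marton (1996). Our classifier uses bounded pairwise tests in the tradition of Le Cam and Birgé (see Baraud et al., 2017).

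## 3 Mathematical Formulation

A *problem* is a joint law $P$ of a sequence $X\in\Omega^K$ and a label $Y$, where the vocabulary $\Omega$ and the label set are finite. Fix a mask ratio $\rho\in(0,1)$ and put $p=1-\rho$. The visible set $S$ contains each position independently with probability $p$ and is independent of $(X,Y)$. The visible view is $V=(S,X_S)$. The *label error* is the least error of a classifier that predicts $Y$ from $V$. Logarithms are natural.

*The Mask Graph.* For each $S$, define on views of positive probability
$$M_S(u,v)=\frac{P(X_S=u,\;X_{S^c}=v)}{\sqrt{P(X_S=u)\,P(X_{S^c}=v)}},\qquad A_S=M_SM_S^\top .$$
These are the normalized mask and augmentation graphs of Zhang et al. (2026). Let $1=\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of $A_S$, padded with zeros.

We take the spectrum one mask at a time, as in their toy computation. Views with different visible sets share no target, so pooling the masks would give at least $2^K$ unit eigenvalues for every data set.

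With $\iota=\log\frac{P(X)}{P(X_S)P(X_{S^c})}$, the mean trace and the mutual information between the views are
$$T=\mathbb E\sum_i\lambda_i(S)=\mathbb E\,e^{\iota},\qquad I=\mathbb E\,\iota\le\log T .$$

*Masked Predictors.* A predictor $h$ assigns to each view a distribution $h_j$ on $\Omega$ for every $j\notin S$. We regard $h(V)$ as a $K\times|\Omega|$ array whose rows in $S$ are zero, so $h(V)$ determines $S$. The cross-entropy loss, summed over masked tokens, is minimized by $\pi_j=P(X_j=\cdot\mid V)$. The excess loss of $h$ is
$$\xi(h)=\mathbb E\,\xi_V,\qquad \xi_V=\sum_{j\notin S}\mathrm{KL}(\pi_j\|h_j).$$
We write $\operatorname{err}(h)$ for the least error of a classification head applied to $h(V)$. If $h(V)=g(f(V),S)$ for an encoder $f$ and a decoder $g$, such a head is also a head on $(f(V),S)$.

## 4 Masked Pretraining Can Lose the Label on a Nearly Ideal Graph

We first give the example and then apply it to the training objectives.

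### 4.1 Non-summable Spectra Can Hide the Label

Call a sequence $\Lambda$ *regular* if $\Lambda_1=\Lambda_2=1$ and $\Lambda_i=1/(i\,\ell(i))$ for $i\ge3$, where $\ell:[1,\infty)\to[1,\infty)$ is nondecreasing and $\ell(x^2)\le C\ell(x)$ for some constant $C$. This includes the rates $1/i$ and $1/(i\log^a i)$ for every $a>0$, with arbitrarily small prefactors.

**Theorem 1.** *Fix $\rho,\alpha\in(0,1)$, an integer $r\ge1$, and a regular $\Lambda$ with $\sum_i\Lambda_i=\infty$. For arbitrarily large $K$ there is a problem on $\{\pm1\}^K$ with a uniform binary label such that:*

*(a) The label error is at most $\alpha$, and $\lambda_i(S)\le\Lambda_i$ for all $i$ and $S$.*

*(b) Linear probes on the two leading eigenfunctions of each $A_S$ have average error at most $\alpha$.*

*(c) The collection consisting of $S$ and all posteriors $P(X_J=\cdot\mid V)$, for $J\subseteq S^c$ with $|J|\le r$, is independent of $Y$. In particular, $\operatorname{err}(\pi)=1/2$.*

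*Given any $\varphi\ge0$ with $\varphi(0)=0$ and $\varphi(\lambda)=o(\lambda)$ as $\lambda\to0$, we can also ensure that $\sum_{i\ge3}\varphi(\lambda_i(S))\le\alpha$ for all $S$.*

The label is stored in many weakly biased parities. A parity of bias $\varepsilon$ carries information of order $\varepsilon^2$ about the label and creates an eigenvalue of size about $\varepsilon^2$. The squared residual sum charges it only $\varepsilon^4$, so many weak parities can reveal the label at almost no charge. A masked prediction, however, sees the label only multiplied by a random sign.

The label in this example is noisy. Replacing it by its Bayes estimate from $X$ makes it deterministic and changes every classification error by at most $\alpha$.

### 4.2 Uniformity Regularization Does Not Restore a Guarantee

Consider any loss of the form
$$\mathcal L(f,g)=\mathbb E\sum_{J\subseteq S^c,\ |J|\le r}c_J\big(g(f(V),S),\,S,\,X_J\big)$$
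with nonnegative costs $c_J$. Already $r=1$ covers the squared, absolute and cross-entropy losses. U-MPT adds a multiple of $\mathcal L_{\rm unif}(f)=\mathbb E\,(f(V)^\top f(V^-))^2$, where $V^-$ is an independent view.

**Corollary 2.** *For the problem of Theorem 1, in every feature dimension:*

*(a) If each $g(\cdot,S)$ is injective and $g(f(V),S)$ is the array of conditional means or of token posteriors, then $(f(V),S)$ is independent of $Y$.*

*(b) For every $g$, every $\beta\ge0$ and every $f$ with $\|f\|\le1$, there is an encoder $f'$, taking only values taken by $f$, such that $(f'(V),S)$ is independent of $Y$ and*
$$\mathcal L(f',g)+\beta\mathcal L_{\rm unif}(f')\le\mathcal L(f,g)+\beta\mathcal L_{\rm unif}(f)+\beta\max(p,\rho)^K .$$

Part (a) covers the bi-Lipschitz decoders of Zhang et al. (2026). Part (b) says that every attainable U-MPT loss is matched, up to an exponentially small term, by an encoder at chance level with the same decoder. Any bound that depends on the encoder only through a fixed multiple of its loss is therefore essentially vacuous here. A particular architecture may still keep the label, but the loss cannot certify that it does.

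## 5 A Summable Spectrum Preserves the Label

We now show that a large trace is necessary for this failure. Throughout, set
$$b=p\rho^3/8000 .$$
We have not optimized this constant, and the bounds are not meant as numerical estimates.

### 5.1 Downstream Guarantees from the Trace

**Theorem 3.** *Suppose the label error is at most $\alpha\in(0,1)$. Then every predictor $h$ satisfies*
$$\operatorname{err}(h)\le 3T\alpha^b+\frac{\xi(h)}{b\log(1/\alpha)}
\qquad\text{and}\qquad
\operatorname{err}(h)\le\frac{I+\xi(h)+2}{b\log(1/\alpha)} .$$
*Both bounds are achieved by one head that does not depend on $h$ and uses only the signs of at most $1/\alpha$ linear functions of $h(V)$.*

The bounds do not involve the sequence length, the vocabulary size or the number of classes.

*Proof Sketch.* A bound on the dependence between the views lets us divide most of the data into a few cells, each carrying one label and lying below a product distribution. If two cells with different labels had nearby product distributions, they could be coupled to show the same visible view, which would force a large label error. Their product distributions are therefore far apart. Finally, an identity that holds for random masks on arbitrary data shows that a linear function of the predictions tells two distant product distributions apart.

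Theorems 1 and 3 together give the threshold. Let $W(\Lambda,\alpha)$ be the supremum of $\operatorname{err}(\pi)$ over problems with a uniform binary label, label error at most $\alpha$, and $\lambda_i(S)\le\Lambda_i$ for all $i$ and $S$.

**Corollary 4 (Summability threshold).** *Let $\Lambda$ be regular. For every $\rho,\alpha\in(0,1)$,*
$$W(\Lambda,\alpha)\le3\alpha^b\sum_i\Lambda_i\quad\text{if }\sum_i\Lambda_i<\infty,
\qquad\qquad
W(\Lambda,\alpha)=\frac12\quad\text{if }\sum_i\Lambda_i=\infty .$$

For instance, decay like $1/(i\log^{1.01}i)$ forces the error to vanish with $\alpha$, while decay like $1/(i\log i)$ allows chance performance at every $\alpha$. The first case does not need regularity.

### 5.2 The Residual Trace Controls Linear Probes

For two balanced classes, removing the square from the residual sum gives a guarantee for linear probes. Let $H_2$ be the binary entropy.

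**Theorem 5.** *Let $\rho\ge1/2$, let $Y$ be uniform and binary, and let the label error be at most $\alpha\in(0,1/2]$. Put $R=\mathbb E\sum_{i\ge3}\lambda_i(S)$. For every $h$, some linear probe on $h(V)$ has error at most*
$$\frac{4R+16H_2(\alpha)}{p\rho}+2\alpha^b+\frac{\xi(h)}{b\log(1/\alpha)} .$$

By Theorem 1, this fails for every head if $\lambda_i$ is replaced by $\lambda_i^q$ with $q>1$.

*Scope of the Guarantees.* Theorem 3 needs a nonlinear head already at rank four. Let the odd tokens equal a fair sign $z_1$, let the even tokens equal an independent fair sign $z_2$, and let $Y=z_1z_2$. When $S$ meets both groups, the four possible predictions satisfy $\pi^{++}+\pi^{--}=\pi^{+-}+\pi^{-+}$, so a linear probe misclassifies one of them.

Both theorems also need token distributions rather than pixel means. Suppose the tokens are i.i.d. uniform on $\{\pm1\}$ in one class and on $\{\pm2\}$ in the other. Then the rank is at most two and one token reveals the label, but every conditional mean is zero.

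## 6 Lower Bounds on the Rates

### 6.1 The Information Bound Is Tight

Let $W^*(\alpha,B,\xi_0)$ be the supremum of $\operatorname{err}(h)$ over binary problems with label error at most $\alpha$ and $I\le B$, and over predictors with $\xi(h)\le\xi_0$.

**Theorem 6.** *For all $\alpha\in(0,1)$, $B\ge2$ and $\xi_0\ge0$,*
$$\min\Big\{\frac12,\ \frac{p}{64\rho}\cdot\frac{B+\xi_0}{\log(1/\alpha)}\Big\}\le W^*(\alpha,B,\xi_0)\le\min\Big\{\frac12,\ \frac2b\cdot\frac{B+\xi_0}{\log(1/\alpha)}\Big\}.$$
*Moreover, some problem with label error at most $\alpha$ and $T\le2\alpha^{-2/p^2}$ has $\operatorname{err}(\pi)=1/2$.*

Thus, as $\alpha\to0$ at a fixed mask ratio, the worst-case error vanishes exactly when $B+\xi_0=o(\log(1/\alpha))$. Likewise, the smallest trace that can hide a balanced label completely is $\alpha^{-\Theta(1)}$.

### 6.2 The Label Error Cannot Enter Linearly

The criterion of Zhang et al. (2026) is linear in $\alpha$. A guarantee for masked predictions cannot have this form, even when the residual eigenvalues are zero.

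**Proposition 7.** *Fix $\rho$ and an integer $n\ge2$. For every sufficiently small $\eta>0$, there is a binary problem with $\operatorname{rank}A_S\le n+1$ for all $S$, label error at most $n\eta^{2-1/n}$, and $\operatorname{err}(\pi)\ge\eta/2$.*

At rank three, the error can thus be of order $\alpha^{2/3}$ or larger. Letting $n$ grow rules out every bound of the form $C(T)\,\alpha^{b'}$ with $b'>1/2$.

## 7 Conclusion

The label error and the squared residual spectrum of the mask graph cannot certify masked pretraining, with or without uniformity regularization. For token prediction, the trace can. Among regular decay rates, summability is both necessary and sufficient, and in terms of mutual information the worst-case error is determined up to factors depending only on the mask ratio. These results concern population losses and independent masks. The best exponent of $\alpha$ at bounded trace lies between $b$ and $1/2$, and we have not determined it.

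## Appendix A. Proofs

For distributions $\mu,\nu$, write $\mathrm{BC}(\mu,\nu)=\sum\sqrt{\mu\nu}$ and $\mathrm{ov}(\mu,\nu)=\sum\min(\mu,\nu)$. We use three standard facts, in which $\omega$ is any distribution:
$$\tfrac12\mathrm{BC}^2\le\mathrm{ov}\le\mathrm{BC},\tag{1}$$
$$-2\log\mathrm{BC}(\mu,\nu)\le\mathrm{KL}(\omega\|\mu)+\mathrm{KL}(\omega\|\nu),\tag{2}$$
$$\|\sqrt\mu-\sqrt\nu\|^2=2-2\,\mathrm{BC}(\mu,\nu)\le\mathrm{KL}(\mu\|\nu).\tag{3}$$
The first follows from Cauchy–Schwarz, the second from Jensen's inequality, and the third from (2) with $\omega=\mu$.

### A.1 Proof of Theorem 1

Split $K=N(r+1)$ positions into blocks $B_1,\dots,B_N$ of size $r+1$, and let $\chi_l(x)=\prod_{j\in B_l}x_j$. Given $e_1,\dots,e_N\in(0,1)$ with sum $s$, let $Y$ be a fair sign and put
$$P(x\mid y)=2^{-K}\prod_{l=1}^N\big(1+y\sqrt{e_l}\,\chi_l(x)\big).\tag{4}$$

*Independence.* Let $\sigma$ be the involution on views that flips the first visible token of every block meeting $S$. For $J\subseteq S^c$,
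$$P(x_S,x_J\mid y)=2^{-|S\cup J|}\prod_{l:\,B_l\subseteq S\cup J}\big(1+y\sqrt{e_l}\,\chi_l(x)\big).$$
If $|J|\le r$, every block in this product meets $S$. Hence
$$P(\sigma x_S,x_J\mid y)=P(x_S,x_J\mid -y).\tag{5}$$
Averaging over $y$ shows that $\sigma$ preserves the law of $V$ and every posterior in (c). Taking $J=\emptyset$ in (5) shows that every $\sigma$-invariant function of $V$ has the same law in both classes. This proves (c).

*Label error.* By (1), the label error is at most
$$\frac12\prod_l\Big(1-p^{r+1}+p^{r+1}\sqrt{1-e_l}\Big)\le\frac12\exp(-p^{r+1}s/2).\tag{6}$$
The same bound, with $\rho$ in place of $p$, holds for the masked view.

*Spectrum.* Fix $S$. Let $M_y$ be the normalized mask matrix of $P(\cdot\mid y)$. Let $D_y$ and $D_y'$ be diagonal with entries $\sqrt{P(y\mid x_S)}$ and $\sqrt{P(y\mid x_{S^c})}$. Then $M_S=\sum_yD_yM_yD_y'$, and both $\sum_yD_y^2$ and $\sum_yD_y'^2$ are identity matrices. So $M_S$ is $M_+\oplus M_-$ multiplied on each side by a contraction, and its singular values are at most those of $M_+\oplus M_-$.

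Each $M_y$ is a tensor product over blocks. A block lying wholly in one view contributes the single nonzero singular value $1$. A split block has uniform marginals on both sides and contributes $1$ and $\sqrt{e_l}$.

For $F\subseteq[N]$ write $e_F=\prod_{l\in F}e_l$. Let $\lambda^*$ be the decreasing list in which each $e_F$ appears twice. We have shown that
$$\lambda_i(S)\le\lambda_i^*,\qquad\lambda_3^*=\max_l e_l,\qquad\sum_i\lambda_i^*\le2\exp(s).\tag{7}$$

*Choice of parameters.* Choose $s_0>0$ so that the bound (6) is at most $\alpha/48$ for both views when $s\ge s_0$. For small $\kappa>0$, set $e_l=\kappa/(l\,\ell(l))$. This series diverges, so we can choose $N$ with $s_0\le s\le s_0+1$. Note that $N\ge s_0/\kappa$.

Fix $i\ge36$. We count the nonempty $F$ with $e_F\ge\Lambda_i$. Write $n=|F|$, $l=\max F$ and $F'=F\setminus\{l\}$.

- The sets with $l\le i^{1/(2n)}$ number at most $\sum_{n\ge1}\sqrt i/n!\le2\sqrt i$.
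- For the others, $i<l^{2n}\le l^{2^n}$, so $\ell(i)\le C^n\ell(l)$. Then $e_F\ge\Lambda_i$ implies $l\le\kappa\,i\,C^{|F'|+1}e_{F'}$. Summing over $F'$, these sets number at most $\kappa\,i\,C\exp(C(s_0+1))$, which is at most $i/8$ for small $\kappa$.

Hence at most $2+4\sqrt i+i/4<i$ entries of $\lambda^*$ reach $\Lambda_i$, so $\lambda_i^*<\Lambda_i$. For $3\le i<36$, it suffices to take $\kappa\le\Lambda_{36}$. This proves (a). By (7), we also have
$$\sum_{i\ge3}\varphi(\lambda_i(S))\le2\exp(s_0+1)\sup_{0<\lambda\le\kappa}\frac{\varphi(\lambda)}\lambda,$$
which tends to zero with $\kappa$.

*Spectral features.* Fix $S$, and let $\alpha_1,\alpha_2$ be the Bayes errors of the two views. Put $\eta_1=\mathbb E[Y\mid X_S]$ and $\eta_2=\mathbb E[Y\mid X_{S^c}]$, so that $\|Y-\eta_i\|^2\le4\alpha_i$ in $L^2(P)$.

Let $\zeta=\mathbb E[\eta_2\mid X_S]$, and let $\Pi$ project onto the two leading eigenfunctions. Conditional expectation is a contraction, so $\|\eta_1-\zeta\|\le\|Y-\eta_2\|$. As a map between the two views, it has singular values $\sqrt{\lambda_i}$, so $\|\zeta-\Pi\zeta\|^2\le\lambda_3\le\kappa$. The sign of $\Pi\zeta$ therefore has error at most
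$$\|Y-\Pi\zeta\|^2\le12\alpha_1+12\alpha_2+3\kappa .$$
Averaging over $S$ and taking $\kappa\le\alpha/6$ proves (b). ∎

### A.2 Proof of Corollary 2

In (a), the output is $\sigma$-invariant, and by injectivity so is $f$.

For (b), choose independently a uniformly random representative of each orbit $\{v,\sigma v\}$. On each orbit, let $f'$ be the value of $f$ at the representative. Then $(f'(V),S)$ is $\sigma$-invariant and hence independent of $Y$.

By (5), the views in an orbit are equally likely and have the same conditional loss at any given feature vector. So $\mathcal L(f',g)$ has expectation $\mathcal L(f,g)$ over the choices.

For the uniformity term, condition on the orbits of $V$ and $V^-$. If they differ, then $(f'(V),f'(V^-))$, including the random choices, has the same law as $(f(V),f(V^-))$. If they coincide, then so do the masks. This has probability at most $\max(p,\rho)^K$, and the integrand is at most $1$. The inequality thus holds in expectation, and so for some choice of representatives. ∎

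### A.3 Three Lemmas on Product Distributions

For a distribution $\mu$ on $\Omega^K$, let $I(\mu)$ be the mutual information between $X_S$ and $X_{S^c}$ under $\mu$, averaged over $S$. For product distributions $Q=\bigotimes q_j$ and $Q'=\bigotimes q_j'$, put
$$d(Q,Q')=\sum_jd_j,\qquad d_j=\sum_{u\in\Omega}\frac{(q_j(u)-q_j'(u))^2}{q_j(u)+q_j'(u)},$$
with the convention $0/0=0$.

**Lemma 8.** *For every $\mu$, there is a product distribution $Q$ with $\mathrm{BC}(\mu,Q)\ge\exp(-I(\mu)/(p\rho))$.*

*Proof.* Entropies are taken under $\mu$. Let $S_z$ contain each position independently with probability $z$, and put $G(z)=\mathbb E\,H(X_{S_z})-zH(X)$. Then
$$G'(z)=\sum_j\mathbb E\,H(X_j\mid X_{S_z\setminus\{j\}})-H(X)$$
is nonincreasing, because conditioning reduces entropy. Since $G(0)=G(1)=0$, we have $G\ge0$ and $G'(z)\le G(z)/z$. Also $I(\mu)=G(p)+G(\rho)$.

Define $\Delta(S)=\sum_{j\notin S}H(X_j\mid X_S)-H(X_{S^c}\mid X_S)$. Then
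$$\mathbb E\,\Delta(S)=\rho\,G'(p)+G(p)\le G(p)/p,$$
and likewise $\mathbb E\,\Delta(S^c)\le G(\rho)/\rho$. Write $I_S=I(X_S;X_{S^c})$. As $1/(p\rho)\ge4$, we can fix a set $S$ with
$$3I_S+\Delta(S)+\Delta(S^c)\le 2I(\mu)/(p\rho).\tag{8}$$

Write $A=X_S$ and $B=X_{S^c}$. Given $X$, draw $A'\sim\mu(\cdot\mid B)$ and $B'\sim\mu(\cdot\mid A)$ independently, and put $Z=(A',B')$. Both $(A',B)$ and $(A,B')$ have law $\mu$, so
$$I(X;Z)=H(Z)-H(A'\mid B)-H(B'\mid A)\le2I_S .$$
Let $Q_Z$ be the product distribution whose $j$-th factor is $\mu(X_j=\cdot\mid X_S=A')$ for $j\notin S$, and $\mu(X_j=\cdot\mid X_{S^c}=B')$ for $j\in S$. Then
$$-\mathbb E\log Q_Z(X)=H(B\mid A)+H(A\mid B)+\Delta(S)+\Delta(S^c),$$
and $H(B\mid A)+H(A\mid B)=H(X)-I_S$. If $\mu_Z$ is the law of $X$ given $Z$, it follows that
$$\mathbb E\big[\mathrm{KL}(\mu_Z\|\mu)+\mathrm{KL}(\mu_Z\|Q_Z)\big]=2I(X;Z)-I_S+\Delta(S)+\Delta(S^c).$$
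By (8), this is at most $2I(\mu)/(p\rho)$. Choose a value of $Z$ at which the sum of the two divergences is at most its mean, and apply (2). ∎

**Lemma 9.** *Let $\mu^V,\nu^V$ be the laws of $V$ when $X$ has law $\mu,\nu$. For all product distributions $Q,Q'$,*
$$\mathrm{ov}(\mu^V,\nu^V)\ge\frac12\exp\Big(-\frac{12p}\rho\big[\mathrm{KL}(\mu\|Q)+\mathrm{KL}(\nu\|Q')+d(Q,Q')\big]\Big).$$

*Proof.* We build $X$, $X'$ and a set $\tilde S$ one position at a time. At step $j$, let $a$ and $a'$ be the conditional laws of the next token under $\mu$ given $X_{<j}$ and under $\nu$ given $X'_{<j}$. Put $c=p\min(a,a')$.

For each $u\in\Omega$, with probability $c(u)$ put $j$ in $\tilde S$ and set $X_j=X_j'=u$. With the remaining probability, leave $j$ out and draw $X_j,X_j'$ independently from the normalizations of $a-c$ and $a'-c$. Given the whole past, $X_j\sim a$ and $X_j'\sim a'$. Thus $X\sim\mu$, $X'\sim\nu$ and $X_{\tilde S}=X'_{\tilde S}$. Let $\omega$ be the law of this common view.

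Given the past and $X_j=u$, the event $j\in\tilde S$ has probability $c(u)/a(u)$. Recall that $\mathrm{KL}(\mathrm{Ber}(z)\|\mathrm{Ber}(p))\le(z-p)^2/(p\rho)$. We apply data processing, then the chain rule, and then convexity to condition on the whole past:
$$\mathrm{KL}(\omega\|\mu^V)\le\mathrm{KL}\big(\mathrm{law}(\tilde S,X)\,\big\|\,\mathrm{law}(S)\otimes\mu\big)\le\frac p\rho\sum_j\mathbb E\sum_u\frac{(a(u)-a'(u))_+^2}{a(u)} .$$
Now $(a-a')_+^2/a\le4(\sqrt a-\sqrt{a'})_+^2$. Adding the symmetric bound for $\nu$ gives
$$\mathrm{KL}(\omega\|\mu^V)+\mathrm{KL}(\omega\|\nu^V)\le\frac{4p}\rho\sum_j\mathbb E\|\sqrt a-\sqrt{a'}\|^2\le\frac{12p}\rho\sum_j\mathbb E\big[\mathrm{KL}(a\|q_j)+d_j+\mathrm{KL}(a'\|q_j')\big].$$
The last step uses the triangle inequality, (3), and $\|\sqrt{q_j}-\sqrt{q_j'}\|^2\le d_j$. By the chain rule, the final sum is $\mathrm{KL}(\mu\|Q)+d(Q,Q')+\mathrm{KL}(\nu\|Q')$. Conclude by (2) and (1). ∎

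The next lemma concerns predictions on the true data, which need not be close to a product distribution. Define
$$\psi_j=\frac{q_j'-q_j}{q_j'+q_j}\in[-1,1]^\Omega,\qquad L_{Q,Q'}(V)=\sum_{j\notin S}\langle h_j,\psi_j\rangle .$$
This statistic is linear in $h(V)$, and $L_{Q',Q}=-L_{Q,Q'}$.

**Lemma 10.** *Let $m$ be a nonnegative measure on $\Omega^K$ with $m\le P_X$ and $m\le Q$. Under $\mathrm{law}(S)\otimes m$, the event $\mathcal B=\{L_{Q,Q'}\ge0,\ \xi_V\le t\}$ has mass at most $\exp\big(t/2-p\rho\,d(Q,Q')/40\big)$.*

*Proof.* Put $\phi_j=\psi_j/5$ and
$$U=\prod_{j\in S}\frac{1-\phi_j(X_j)}{1-p\phi_j(X_j)} .$$
Since $p\frac{1-\phi}{1-p\phi}+\rho\frac1{1-p\phi}=1$, averaging over the mask at each fixed $X$ gives
$$\mathbb E_P\Big[U\prod_{j\notin S}\big(1-p\phi_j(X_j)\big)^{-1}\Big]=1 .$$
Condition on $V$ and apply Jensen's inequality to obtain
$$\mathbb E_P\Big[U\exp\Big(-\sum_{j\notin S}\langle\pi_j,\log(1-p\phi_j)\rangle\Big)\Big]\le1 .$$
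The variational inequality for relative entropy gives
$$\langle\pi_j,\log(1-p\phi_j)\rangle\le\mathrm{KL}(\pi_j\|h_j)+\log\langle h_j,1-p\phi_j\rangle\le\mathrm{KL}(\pi_j\|h_j)-p\langle h_j,\phi_j\rangle .$$
Thus $\mathbb E_P[U\exp(pL_{Q,Q'}/5-\xi_V)]\le1$, and so $\mathbb E_P[U1_{\mathcal B}]\le e^t$.

Next, $\langle q_j,\psi_j\rangle=-d_j/2$, $\langle q_j,\psi_j^2\rangle\le d_j$, and $\phi_j/(1-\phi_j)\le\psi_j/5+\psi_j^2/20$. Therefore
$$\mathbb E_Q[U^{-1}]=\prod_j\Big(1+p\rho\Big\langle q_j,\frac{\phi_j}{1-\phi_j}\Big\rangle\Big)\le\exp\big(-p\rho\,d(Q,Q')/20\big).$$
By Cauchy–Schwarz and the two bounds on $m$, the squared mass of $\mathcal B$ is at most $\mathbb E_P[U1_{\mathcal B}]\,\mathbb E_Q[U^{-1}]$. ∎

### A.4 Proof of Theorem 3

Put $t=b\log(1/\alpha)$. Both bounds exceed $1$ if $t<1$, so assume $t\ge1$. Let $\gamma=\exp(-7t/(p\rho))$.

Call a nonnegative measure $m\le P$ on pairs $(x,y)$ *$Q$-dominated* if its mass is at least $\gamma$ and its $X$-marginal is at most $Q$ pointwise. A *cell* is a measure that is $Q$-dominated for some product distribution $Q$ and carries a single label.

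*Step 1: Different labels are far apart.* Let $Q,Q'$ be product distributions. Suppose that $m$ is $Q$-dominated, $m'$ is $Q'$-dominated, and they carry disjoint sets of labels. Their normalized $X$-marginals $\mu,\nu$ satisfy $\mathrm{KL}(\mu\|Q)\le\log(1/\gamma)$ and $\mathrm{KL}(\nu\|Q')\le\log(1/\gamma)$.

At each view, any classifier is wrong for all of $m$ or for all of $m'$. Hence $\alpha\ge\gamma\,\mathrm{ov}(\mu^V,\nu^V)$. Writing $d=d(Q,Q')$, Lemma 9 gives
$$\frac{8000t}{p\rho^3}=\log\frac1\alpha\le\log\frac2\gamma+\frac{24p}\rho\log\frac1\gamma+\frac{12p}\rho d\le\frac{24}\rho\cdot\frac{7t}{p\rho}+\frac{12p}\rho d .$$
It follows that
$$d(Q,Q')\ge600\,t/(p\rho)^2.\tag{9}$$

*Step 2: Cells give a classifier.* Suppose that cells $m_a$, with product distributions $Q_a$ and labels $y_a$, satisfy $\sum_am_a\le P$ and have total mass at least $1-\delta$. There are at most $1/\gamma$ of them.

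Predict $y_a$ if $L_{Q_a,Q_{a'}}<0$ for all $a'$ with $y_{a'}\ne y_a$, and predict a fixed label if no cell qualifies. By antisymmetry, two cells with different labels cannot both qualify. This head uses at most $\gamma^{-2}\le1/\alpha$ linear functions.

An error on cell $a$ requires $L_{Q_a,Q_{a'}}\ge0$ for some $a'$ with a different label. By Lemma 10, (9) and Markov's inequality, the error is at most
$$\delta+\Pr(\xi_V>t)+\gamma^{-2}\exp\Big(\frac t2-\frac{15t}{p\rho}\Big)\le\delta+\frac{\xi(h)}t+e^{-t}.\tag{10}$$

*Step 3: Cells cover most of the data.* Let $D=\mathbb E(\iota-t)_+$ and $\delta=e^{-t}+D/t$. We remove cells from $P$ until the remainder has mass at most $\delta$. It suffices to find a cell below any remainder $\bar m\le P$ of mass greater than $\delta$.

The normalized $X$-marginal $\mu$ of $\bar m$ satisfies $\mu\le P_X/\delta$. Mutual information is the least divergence from a law under which the two views are independent. Hence
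$$I(\mu)\le\mathbb E_S\,\mathrm{KL}(\mu\|P_{X_S}\otimes P_{X_{S^c}})=\mathrm{KL}(\mu\|P_X)+\mathbb E_{S,\,X\sim\mu}\,\iota\le\log\frac1\delta+t+\frac D\delta\le3t .$$
Lemma 8 and (1) give a product distribution $Q$ with $\mathrm{ov}(\mu,Q)\ge\frac12\exp(-6t/(p\rho))$. The measure
$$m(x,y)=\bar m(x,y)\min\{1,Q(x)/\mu(x)\}$$
has $X$-marginal at most $Q$. Its mass is at least $\frac12\exp(-t-6t/(p\rho))\ge3\gamma$.

If every label had $m$-mass less than $\gamma$, we could split the labels into two groups of mass at least $\gamma$ each. Then (9) would give $d(Q,Q)>0$, which is false. So the restriction of $m$ to some label is a cell.

*Step 4: The two bounds.* By (10),
$$\operatorname{err}(h)\le2e^{-t}+\frac{D+\xi(h)}t .$$
Since $z_+\le e^z$, we have $D\le Te^{-t}$. As $T\ge1$ and $t\ge1$, this gives the first bound. For the second, $D\le I+\mathbb E(-\iota)_+\le I+\mathbb E\,e^{-\iota}\le I+1$, and $2e^{-t}\le1/t$. ∎

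### A.5 Proof of Theorem 5

Since $\rho\ge1/2$, the masked set can be thinned to a set with the law of $S$. By Fano's inequality, $Y$ then has conditional entropy at most $H_2(\alpha)$ given either view. Also $I\le\log(2+R)\le\log2+R/2$. Average the identity
$$I(X_S;X_{S^c}\mid Y)=I(X_S;X_{S^c})+I(X_S;Y\mid X_{S^c})-I(X_S;Y)$$
over $S$. For the class-conditional laws $P_\pm$, this gives $I(P_+)+I(P_-)\le R+4H_2(\alpha)$.

Let $Q_y$ be given by Lemma 8 for $P_y$. Give the label $y$ to the measure $m_y=\frac12\min(P_y,2Q_y)$, which is at most $Q_y$. Since $u-2v\le2(\sqrt u-\sqrt v)^2$, the mass of class $y$ not covered by $m_y$ is
$$\tfrac12\sum_x(P_y(x)-2Q_y(x))_+\le2-2\,\mathrm{BC}(P_y,Q_y)\le2I(P_y)/(p\rho).$$
The total uncovered mass is therefore at most $\delta=(2R+8H_2(\alpha))/(p\rho)$.

Take $t$ and $\gamma$ as in A.4. If $\delta>1/4$ or $t<1$, the claimed bound exceeds $1/2$ and a constant classifier suffices. Otherwise each $m_y$ has mass at least $1/4\ge\gamma$ and is a cell. With two cells, the head of Step 2 is a single linear threshold, and (10) applies. ∎

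### A.6 Proof of Theorem 6

The upper bound follows from Theorem 3, since $B\ge2$. For the last assertion, use (4) with $r=1$, $s=2p^{-2}\log(1/\alpha)$, $N>s$ and $e_l=s/N$, and apply (5)–(7).

For the lower bound, let $Y$ be a fair sign. With probability $w$, independently of $Y$, draw $X$ from a *hard component* on $\{\pm1\}^K$. Otherwise set every token to $2Y$. Every nonempty view identifies the component. The label error is at most that of the hard component, because the second component causes errors only when $S=\emptyset$. Conditioning on the component and the label gives
$$I\le\log4+wI_{\rm hard},$$
where $I_{\rm hard}$ is the mutual information between the views in the hard component, given $Y$.

*Dependence on $B$.* Take the parity model just described as the hard component. A block is split with probability $2p\rho$. It then contributes at most its $\chi^2$-divergence from uniform, which is $e_l$. So $I_{\rm hard}\le4(\rho/p)\log(1/\alpha)$. With
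$$w=\min\Big\{1,\frac{pB}{16\rho\log(1/\alpha)}\Big\},$$
we get $I\le\log4+B/4\le B$. On nonempty views from the hard component, $\pi$ equals that component's own Bayes predictor, and on the empty view it is constant. Given the hard component, $\pi(V)$ is thus independent of $Y$, so $\operatorname{err}(\pi)\ge w/2$.

*Dependence on $\xi_0$.* Now let the hard component consist of signs that are i.i.d. given $Y$, with mean $\varepsilon Y$, where $\varepsilon<1$ and $K\varepsilon^2=2p^{-1}\log(1/\alpha)$. As in (6), its label error is at most $\frac12\exp(-pK\varepsilon^2/2)\le\alpha$. Here $I_{\rm hard}=0$.

Let $h$ predict uniform signs on nonempty views from this component, and let $h=\pi$ elsewhere. Each altered prediction has divergence at most $\varepsilon^2$. So $\xi(h)\le w\rho K\varepsilon^2\le\xi_0$ for
$$w=\min\Big\{1,\frac{p\,\xi_0}{2\rho\log(1/\alpha)}\Big\}.$$
Given the hard component, $h(V)$ depends only on $S$, so $\operatorname{err}(h)\ge w/2$.

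Taking the better of the two examples and using $\max(B,\xi_0)\ge(B+\xi_0)/2$ completes the proof. ∎

### A.7 Proof of Proposition 7

Let $s=p^{-1}\log(1/\eta)$ and $K>s$. Let $Z=0$ with probability $\eta$, and otherwise let $Z$ be uniform on the colors $1,\dots,n$. Put $Y=1\{Z=0\}$. Given $Z$, the tokens are i.i.d. and each is blank with probability $1-s/K$. A token that is not blank has color $Z$ if $Z\ne0$, and a uniform color if $Z=0$. The data is a mixture of $n+1$ product distributions, so $\operatorname{rank}A_S\le n+1$.

Predict $Y=1$ exactly when at least two colors are visible. This errs only if $Z=0$ and at most one color is visible, which has probability at most
$$\eta\,n\Big(1-\frac{ps}K\Big(1-\frac1n\Big)\Big)^K\le n\eta^{2-1/n}.$$

Let $q_0$ be the token law given $Z=0$. It is also the average of the other $n$ token laws. If no color is visible, the posterior of $Z$ is its prior, so every $\pi_j$ equals $q_0$. If at least two colors are visible, then $Z=0$ and again every $\pi_j$ equals $q_0$. Given $S$, a head must answer identically on these two events. Therefore
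$$\operatorname{err}(\pi)\ge\mathbb E_S\min\Big\{(1-\eta)\Big(1-\frac sK\Big)^{|S|},\ \ \eta\Big[1-n\Big(1-\frac sK\Big(1-\frac1n\Big)\Big)^{|S|}\Big]\Big\}.$$
As $K\to\infty$, we have $|S|/K\to p$ in probability, so the right side tends to $\eta\min\{1-\eta,\ 1-n\eta^{1-1/n}\}$. This exceeds $\eta/2$ for small $\eta$, so any sufficiently large $K$ works. ∎
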